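# Time–Risk Trade-offs for Linear Hierarchical Classification with Bounded Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard approach to hierarchical classification trains one linear classifier per node, separating the labels below that node from the rest. We study this model under bounded (Massart) noise: the clean labels are linearly separable at every node, and each label is corrupted with an instance-dependent probability of at most $\eta$. The instance distribution is otherwise arbitrary. For every tree, every bounded loss with finitely many predictions, and every $\eta<\frac13$, we determine the trade-off between risk and statistical query (SQ) cost in dimension $d$, up to a constant factor in the exponent. Up to arbitrarily small slack in the risk and the noise rate, an explicit risk level $V_s(\eta)$ is attainable in time $d^{O(s)}$, and improving on it requires SQ cost $d^{s+1-o(1)}$ as $d\to\infty$. In particular, for $n$ labels and maximum degree $K$, error $\eta+\epsilon$ is attainable in time $(nd)^{O(1+\eta K)}$, times a polynomial in $1/\epsilon$ and the logarithm of the inverse margin. When $\eta K>1$, beating error $1-1/K$ by a constant requires SQ cost $d^{\lceil\eta K\rceil-o(1)}$. The trade-off extends to arbitrary families of label sets, including DAG taxonomies, up to a factor of two in the noise rate.

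## 1. Introduction

Document topics, patent classes and protein families are usually arranged in a hierarchy, and many learning algorithms try to exploit this arrangement (Cai & Hofmann, 2004; Dekel et al., 2004; Silla Jr. & Freitas, 2011). A basic question about these algorithms is when the hierarchy makes learning easier than flat classification (Babbar et al., 2013).

Ramaswamy et al. (2015) showed that the Bayes optimal prediction for the tree-distance loss is determined by which subtrees have conditional probability above $\frac12$. Their OvA-Cascade algorithm accordingly trains one binary classifier per subtree. It is consistent when the function class is sufficiently rich, whereas their experiments use linear classifiers. For linear classifiers, minimizing a convex margin loss can fail under label noise even with two labels (Long & Servedio, 2010; Diakonikolas et al., 2019). This leaves open what an efficient algorithm can achieve when the linear model behind OvA-Cascade is correct and the labels are noisy.

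With two labels, the answer under bounded noise (Massart & Nédélec, 2006) is known. Error $\eta+\epsilon$ is attainable in polynomial time (Diakonikolas et al., 2019; Chen et al., 2020; Diakonikolas et al., 2021), and efficient SQ algorithms cannot do substantially better (Diakonikolas & Kane, 2022; Nasser & Tiegel, 2022). With more labels, robust algorithms are known for Gaussian and log-concave instances (Diakonikolas et al., 2026a;b). The closest distribution-free work is that of Diakonikolas et al. (2025), who prove SQ lower bounds for flat argmax classifiers under class-conditional noise. Their hardness of beating random guessing allows a wrong label to be almost as likely as the correct one, which our noise model forbids.

We answer the question for every tree and all noise rates below $\frac13$, with lower bounds in the SQ model. Our contributions are as follows.

- We define risk levels $V_1\ge V_2\ge\cdots$ that depend only on the taxonomy, the loss and the noise rate.
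- We give an algorithm that reaches level $V_s$ on any tree in time $d^{O(s)}$. Its running time is polylogarithmic in the inverse margin. For the tree-distance loss, one output works for all edge lengths.
- We show that improving on level $V_s$ requires SQ cost $d^{s+1-o(1)}$, even when only a tiny fraction of the labels is corrupted.
- We deduce that, at a fixed noise rate $0<\eta<\frac13$, a family of trees is SQ learnable to error $\eta+\epsilon$ at polynomial cost if and only if its degrees are bounded. Depth and number of labels do not affect the exponent.
- We extend both bounds to arbitrary taxonomies, up to a factor of two in the noise rate.

## 2. Preliminaries

Instances lie in the unit ball of $\mathbb R^d$, and the label set is $\mathcal Y=[n]$ with $n\ge2$. A *taxonomy* is a nonempty family $\mathcal F$ of subsets of $\mathcal Y$. For $S\subseteq\mathcal Y$, let $\sigma_S(y)=1$ if $y\in S$ and $\sigma_S(y)=-1$ otherwise.

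Our main example is a rooted tree $H$ with leaf set $\mathcal Y$, in which every internal node has at least two children. Let $S_v$ be the set of leaves in the subtree at $v$. The *tree taxonomy* of $H$ is $\{S_v: v\text{ is not the root}\}$. A label on an internal node can be represented by attaching a new leaf there. The resulting sets then correspond to the binary problems of OvA-Cascade. A star gives flat one-versus-all classification.

For $0\le\eta<\frac12$ and $0<\gamma\le1$, let $\mathcal P(\mathcal F,\eta,d,\gamma)$ be the set of distributions $D$ of $(X,Y)$ for which there are a labelling $f^*$ and unit vectors $(w_S)_{S\in\mathcal F}$ satisfying, almost surely,

$$\mathbf P(Y\ne f^*(X)\mid X)\le\eta,\qquad \sigma_S(f^*(X))\,\langle w_S,X\rangle\ge\gamma\quad\text{for all }S\in\mathcal F. \tag{1}$$

The learner knows $\mathcal F$, $\eta$ and $\gamma$. It may output any classifier.

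A *loss* is a function $\ell:\mathcal Y\times\mathcal A\to[0,1]$, where $\mathcal A$ is a finite set of predictions. The risk of a classifier $g$ is $\mathrm{er}_D[g]=\mathbf E[\ell(Y,g(X))]$. For the *tree-distance loss*, $\mathcal A$ is the node set of $H$, the edges have positive lengths, and $\ell$ is the path length divided by the diameter. By *error* we mean zero-one risk.

An SQ algorithm (Kearns, 1998) adaptively submits functions $\phi(x,y)\in[-1,1]$ and receives their expectations up to an adversarial error of at most $\tau\le1$. If it makes at most $Q\ge1$ queries, its *cost* is $Q/\tau^2$. It can be simulated with high probability from a number of examples equal to its cost, up to logarithmic factors. Running times count real arithmetic operations, including comparisons and square roots.

### 2.1. Conventions and Notations

The probability simplex is $\Delta_n$, and $e_y$ is its vertex at $y$. For $q\in\Delta_n$, write

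$$q(S)=\sum_{y\in S}q_y,\qquad L(q)=\min_{a\in\mathcal A}\sum_yq_y\,\ell(y,a).$$

Fix a minimizer $a(q)$. For $J\subseteq\mathcal F$, let $\sigma_J=\prod_{S\in J}\sigma_S$, viewed also as a vector in $\{\pm1\}^n$.

The *branches* at a node $v$ of a tree are the label sets of the components of $H-v$. The maximum degree $K$ of $H$ is the largest number of branches at a node. A binary tree has $K\le3$, and a star has $K=n$.

We use Theorem 1 of Ramaswamy et al. (2015). It provides, for each $q$, a node $v$ with $q(S_v)\ge\frac12$ and $q(S_c)\le\frac12$ for all children $c$ of $v$. This node minimizes the expected tree distance for every choice of edge lengths. We call it the *median* of $q$, and take it as $a(q)$ for the tree-distance loss.

## 3. The Risk Attainable at a Given Cost

In this section we define the risk levels and state the main result.

Call a set $S$ *light* for $q$ if $q(S)\le\frac12$ and either $S$ or its complement belongs to $\mathcal F$. For an integer $s\ge1$, define

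$$u_s(q)=\max\{q(S_1\cup\dots\cup S_s): S_1,\dots,S_s\text{ are light for }q\},$$

$$V_s(\theta)=\sup\{L(q): u_s(q)\le\theta\}.$$

The sets $S_i$ need not be distinct. For $\theta<\frac12$, the condition $u_s(q)\le\theta$ says that on any $s$ sets of the taxonomy, a label drawn from $q$ falls on all the majority sides with probability at least $1-\theta$. Seen through $s$ sets at a time, such a $q$ resembles a single label corrupted at rate $\theta$.

**Theorem 1.** *Let $\mathcal F$ be a taxonomy, $\ell$ a loss, $s\ge1$ an integer, and $\epsilon>0$.*

*a. Suppose $\eta+\epsilon<\frac13$. There is an SQ algorithm with running time and cost*

$$(|\mathcal F|d)^{O(s)}\cdot\mathrm{poly}\big(n,|\mathcal A|,1/\epsilon,\log(2/\gamma)\big) \tag{2}$$

*that, for every $D\in\mathcal P(\mathcal F,\eta,d,\gamma)$, returns $g$ with*

$$\mathrm{er}_D[g]\le\begin{cases}V_s(\eta+\epsilon)+\epsilon&\text{if $\mathcal F$ is a tree taxonomy},\\ V_s(2\eta+2\epsilon)+\epsilon&\text{for any }\mathcal F.\end{cases}$$

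*For the tree-distance loss, the same $g$ satisfies the bound for all edge lengths.*

*b. Suppose $\epsilon<\eta<\frac12$, and let $\delta>0$. Let $d$ be sufficiently large in terms of $\mathcal F,\ell,s,\eta,\epsilon,\delta$. Any SQ algorithm that, for every $D\in\mathcal P(\mathcal F,\eta,d,1/d)$, returns with probability at least $\frac23$ a classifier with*

$$\mathrm{er}_D[g]\le V_s(\eta-\epsilon)-\epsilon$$

*has cost at least $d^{s+1-\delta}$. This holds even if $D$ is also promised to satisfy $\mathbf P(Y\ne f^*(X))\le\epsilon$.*

The function $V_s$ is nondecreasing. On trees, the two risk bounds therefore meet as $\epsilon\to0$ wherever $V_s$ is continuous. The levels also have a simple description there. Let

$$V_\infty(\theta)=\max\{L(q):\max\nolimits_yq_y\ge1-\theta\}.$$

Then $V_\infty(\eta)$ is the largest Bayes risk of a distribution satisfying (1), so no algorithm can guarantee less. It equals $\eta$ for the zero-one loss, and is at most $\eta$ for the tree-distance loss.

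**Lemma 2.** *For a tree taxonomy and $\theta<\frac12$, we have $u_s(q)\le\theta$ if and only if there is a node at which every collection of at most $s$ branches has total mass at most $\theta$. If $s>\theta K$, then $V_s(\theta)=V_\infty(\theta)$.*

**Example 1.** *Take $1024$ labels, $\eta=0.1$, and the tree-distance loss with unit edges. In each tree below, always predicting the root has risk $0.5$.*

- *On the complete binary tree, $s=1$ gives risk $0.1+\epsilon$.*
- *On the complete $32$-ary tree, $s=4$ gives risk $0.1+\epsilon$. Risk $0.49$ requires SQ cost $d^{4-o(1)}$.*
- *On the star, risk $0.49$ requires SQ cost $d^{103-o(1)}$.*

*The lower bounds use the uniform $q$, for which $u_3(q)=3/32$ and $u_{102}(q)=102/1024$, respectively.*

## 4. Finding Correlations by Rescaling

Our algorithm uses a binary subroutine. It receives a residual whose conditional mean has the sign of an unknown halfspace, and it returns a bounded function correlated with that residual.

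The subroutine adapts rescaling methods for linear programming (Dunagan & Vempala, 2004), in particular the full-rank updates of Hoberg & Rothvoss (2017) and Dadush et al. (2020). Diakonikolas et al. (2021) use Forster transforms for a similar purpose.

**Lemma 3.** *Let $\Phi(X)$ lie in the unit ball of $\mathbb R^p$, let $r=r(X,Y)\in[-1,1]$, and let $\alpha,\gamma_0\in(0,1]$. Suppose that some unit vector $w$ satisfies, almost surely,*

$$|\langle w,\Phi(X)\rangle|\ge\gamma_0,\qquad \mathrm{sign}\langle w,\Phi(X)\rangle\cdot\mathbf E[r\mid X]\ge\alpha .$$

*Then Algorithm 1 makes at most $6p\ln(2/\gamma_0^2)$ updates and returns $f$ with $|f|\le1$ and $\mathbf E[rf(X)]\ge\alpha/(16p)$.*

**Algorithm 1** (Rescaling)

Set $A=I$ and $\lambda=\alpha/(16p)$. Repeat:

1. Factor $A=CC^\top$. Let $z(x)=C^{-1}\Phi(x)/\|C^{-1}\Phi(x)\|$, with $z(x)=0$ if $\Phi(x)=0$.
2. Estimate $\mathbf E[rz]$ by $\hat b$, and $\mathbf E[zz^\top]$ by a symmetric matrix $\hat\Sigma$. The errors are at most $\lambda$ in the Euclidean and spectral norms, respectively.
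3. If $\|\hat b\|\ge2\lambda$, return $f=\langle\hat b,z\rangle/\|\hat b\|$.
4. Otherwise set $A\leftarrow C\big((1+\lambda)I+\hat\Sigma\big)C^\top$.

## 5. Parity Boosting Algorithm

Learning each node separately to error $\eta$ does not suffice, because the nodes may err on different instances. We instead maintain a single prediction $\hat q(x)\in\Delta_n$ and test it against parities of nodes.

A product of $s$ linear scores is linear in $x^{\otimes s}$. The corresponding parity of the label is corrupted only when the label itself is corrupted, so its noise rate is still at most $\eta$. This motivates the following definition.

Call $q$ *$(s,\theta)$-decisive* if $|\langle q,\sigma_J\rangle|\ge1-2\theta$ for all $J\subseteq\mathcal F$ with $|J|\le s$. Let

$$W_s(\theta)=\max\{L(q): q\text{ is }(s,\theta)\text{-decisive}\}.$$

**Lemma 4.** *Suppose $\theta<\frac13$, or $s=1$ and $\theta<\frac12$. Every $(s,\theta)$-decisive $q$ satisfies $u_1(q)\le\theta$ and $u_s(q)\le2\theta$. For a tree taxonomy it satisfies $u_s(q)\le\theta$.*

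If $\hat q$ fails to be decisive on a region of noticeable mass, Lemma 3 finds a direction that reduces its squared error. The updates follow the boosting scheme used for multicalibration (Hébert-Johnson et al., 2018). Step 2 below enforces a form of decision calibration (Zhao et al., 2021).

**Algorithm 2** (Parity boosting)

Set

$$\beta=\frac{\epsilon}{6|\mathcal F|^s},\qquad\beta'=\frac{\epsilon}{6n|\mathcal A|},\qquad\kappa=\min\Big\{\beta',\frac{\beta\epsilon}{8d^s\sqrt n}\Big\}.$$

Start with $\hat q$ uniform, and write $g(x)=a(\hat q(x))$. Repeat:

1. For each $J\subseteq\mathcal F$ with $1\le|J|\le s$, estimate within $\beta$ the probability of
$$B_J=\{x:|\langle\hat q(x),\sigma_J\rangle|<1-2\eta-2\epsilon\}.$$
If some estimate is at least $2\beta$, run Algorithm 1 conditionally on $X\in B_J$, with
$$\Phi(x)=x^{\otimes|J|},\qquad r=\tfrac12\langle e_Y-\hat q(X),\sigma_J\rangle,\qquad\alpha=\epsilon .$$
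Using its output $f$, set $h(x)=\mathbf 1(x\in B_J)f(x)\sigma_J/\sqrt n$ and go to Step 3.
2. For each $y\in\mathcal Y$ and $a\in\mathcal A$, estimate within $\beta'$
$$c_{y,a}=\mathbf E\big[(\mathbf 1(Y=y)-\hat q_y(X))\,\mathbf 1(g(X)=a)\big].$$
If some estimate has absolute value at least $2\beta'$, set $h(x)=\pm\mathbf 1(g(x)=a)\,e_y$, with the sign of that estimate. Otherwise return $g$.
3. Replace $\hat q(x)$ by the Euclidean projection of $\hat q(x)+\kappa h(x)$ onto $\Delta_n$.

**Theorem 5.** *Let $\mathcal F$ be any taxonomy and let $\eta+\epsilon<\frac12$. For every $D\in\mathcal P(\mathcal F,\eta,d,\gamma)$, Algorithm 2 runs within the bound (2) and returns $g$ with $\mathrm{er}_D[g]\le W_s(\eta+\epsilon)+\epsilon$. The bound holds simultaneously for all losses for which $a(\cdot)$ is a Bayes rule.*

Theorem 1(a) follows from Theorem 5, Lemma 4, and the fact that the median does not depend on the edge lengths.

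## 6. Statistical Query Lower Bound

To prove Theorem 1(b), we start from any $q$ with $u_s(q)\le\eta-\epsilon$. We build distributions satisfying (1) whose labels appear to be drawn from $q$ independently of the instance. The main step is the following finite construction.

**Lemma 6.** *Let $0<\epsilon<\eta<\frac12$, let $m=|\mathcal F|$, and suppose $u_s(q)\le\eta-\epsilon$. For every $k\ge2$ there are integers $M$, $b$ and $1\le t=O(k^{3/4})$, a random triple*

$$(B,I,Y)\in\{\pm1\}^{Mb}\times[M]^m\times\mathcal Y,$$

*and a label $Y^*$ determined by $(B,I)$, with the following properties. The implied constant depends only on $n,m,\epsilon$.*

*a. $\mathbf P(Y\ne Y^*\mid B,I)\le\eta$ and $\mathbf P(Y\ne Y^*)\le\epsilon$.*

*b. $Y$ has law $q$. Conditionally on $Y$, any at most $k$ coordinates of $B$ together with any at most $s$ coordinates of $I$ are jointly uniform.*

*c. For each $S\in\mathcal F$ there is a function $G_S(B,I)$ with $\sigma_S(Y^*)G_S(B,I)\ge1$ almost surely. It depends on only one coordinate of $I$, and is a polynomial of degree at most $t$ in $B$.*

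*Proof outline.* We draw $M$ real variables from a Gaussian quadrature rule and encode $Y^*$ by shifting them very slightly. The rule puts nearly all its mass on $o(k)$ points, which we call the core. A polynomial of degree $o(k)$ can read the shift of any variable in the core.

Each set of the taxonomy receives a pointer $I_j$ to one of the variables. If that variable may lie outside the core, we forbid $Y^*$ from the light side of the set. We can keep the pointers $s$-wise independent while ensuring that this affects at most $s$ sets. The forbidden labels then have mass at most $u_s(q)$, so bounded noise can supply them. Finally, a small reweighting cancels the effect of the shifts on the low moments. $\square$

Quadrature was used for SQ lower bounds by Diakonikolas et al. (2017). Encoding labels by small shifts appears in Nasser & Tiegel (2022) and Diakonikolas et al. (2025). The pointers are what give the exponent $s+1$ here. A node score reads only one pointer, whereas a successful test must read more than $s$ pointers or more than $k$ bits.

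We then hide each coordinate behind a random table, in the manner of planted constraint satisfaction problems (Feldman et al., 2015). The pointer tables take up almost all of the dimension. Complete proofs are in Appendices B.5 and B.6.

## 7. Consequences

We first ask how expensive it is to reach the best possible guarantee, $V_\infty(\eta)$.

**Corollary 7.** *Let $H$ be a tree with $n$ leaves and maximum degree $K$, and consider distributions satisfying (1).*

*a. If $\eta+\epsilon<\frac13$, risk $V_\infty(\eta)+\epsilon$ is attainable with time and SQ cost $(nd)^{O(1+\eta K)}\,\mathrm{poly}(|\mathcal A|,1/\epsilon,\log(2/\gamma))$.*

*b. Fix $1/K<\eta<\frac12$ and $\epsilon,\delta>0$. For sufficiently large $d$ and $\gamma=1/d$, attaining error $1-1/K-\epsilon$ requires SQ cost at least $d^{\lceil\eta K\rceil-\delta}$.*

Fix $0<\eta<\frac13$ and a family of trees. If the degrees are bounded, part (a) gives a single polynomial bound on the cost of error $\eta+\epsilon$. If they are unbounded, part (b) rules out every such bound, even for error $\frac12$.

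The algorithmic bound also holds when a node may have several parents.

**Corollary 8.** *Consider a rooted DAG whose sinks are the labels and whose nodes have at most $K$ children each. Let $\mathcal F$ consist of the sets of labels reachable from its nodes. Under (1), if $\eta+\epsilon<\frac13$, risk $V_\infty(\eta)+\epsilon$ is attainable in time $(|\mathcal F|d)^{O(1+\eta K)}\,\mathrm{poly}(n,K,|\mathcal A|,1/\epsilon,\log(2/\gamma))$.*

Under (1), the Bayes prediction for the tree-distance loss is a leaf. For $s=1$ a weaker assumption suffices, and it allows the Bayes prediction to be an internal node.

**Corollary 9.** *Let $\mathcal F$ be any taxonomy and let $\eta+\epsilon<\frac12$. Suppose only that each $S\in\mathcal F$ has a unit vector $w_S$ satisfying, almost surely,*

$$|\langle w_S,X\rangle|\ge\gamma,\qquad\mathrm{sign}\langle w_S,X\rangle\cdot\big(\mathbf P(Y\in S\mid X)-\tfrac12\big)\ge\tfrac12-\eta .$$

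*Then Algorithm 2 with $s=1$ runs in polynomial time and has risk at most $V_1(\eta+\epsilon)+\epsilon$. The supremum of the Bayes risk over these distributions is $V_1(\eta)$.*

## 8. Conclusion

When every node is linearly separable, a hierarchy can turn a noisy multiclass problem that is hard for SQ algorithms into one solvable in polynomial time. The exponent is governed by the product of the noise rate and the maximum degree.

Three questions remain open. First, we have not determined the trade-off for $\eta\ge\frac13$, where the uniform distribution on three labels passes every parity test. Second, for general taxonomies our bounds differ by a factor of two in the noise rate. Third, our lower bounds apply to SQ algorithms, and it would be useful to obtain them for all algorithms under a standard hardness assumption.

# Supplementary Material

## A. Additional Notation and Setup

We use two classical facts.

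**Quadrature** (Szegő, 1975). Let $\Xi$ be the set of the $k+1$ zeros of the probabilists' Hermite polynomial $\mathrm{He}_{k+1}$. There is a distribution $\nu$ with support $\Xi$ whose moments agree with those of $N(0,1)$ through degree $2k+1$. Distinct points of $\Xi$ are at least $\pi/\sqrt{k+3/2}$ apart. The spacing follows from Sturm comparison, since $\mathrm{He}_{k+1}(x)e^{-x^2/4}$ solves $f''+(k+\frac32-\frac{x^2}4)f=0$.

**Symmetrization** (Minsky & Papert, 1969). The average of a product of $j$ coordinates, taken over all strings in $\{\pm1\}^b$ with a given sum, is a polynomial of degree at most $j$ in that sum.

We also need two elementary lemmas.

**Lemma 10.** *Consider a product of $N$ finitely supported distributions. In each, designate a set of rare values having probability $\rho$, where $N\rho<1$. For every $j\ge1$ there is a distribution with the same marginals on all sets of at most $j$ coordinates, whose support consists of exactly those points of the product support that have at most $j$ rare coordinates.*

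*Proof.* The case $\rho=0$ is trivial. Otherwise, for $U\subseteq[N]$ with $|U|\le j$, put

$$P(U)=\sum_{T\supseteq U,\ |T|\le j}(-1)^{|T\setminus U|}\rho^{|T|}=\rho^{|U|}\sum_{i=0}^{j-|U|}\binom{N-|U|}{i}(-\rho)^i .$$

The terms of the last sum alternate in sign and decrease in absolute value. Hence $P(U)\ge\rho^{|U|}(1-N\rho)>0$. Möbius inversion gives $\sum_{U\supseteq T}P(U)=\rho^{|T|}$ whenever $|T|\le j$. So $P$ is a probability distribution, and its membership indicators are $j$-wise independent with mean $\rho$.

Draw $U$ from $P$. Then draw the coordinates independently, conditioned to be rare exactly on $U$. $\square$

**Lemma 11.** *Let $G$ be a function on a finite product set, equal to a sum of functions that each depend on at most $j$ coordinates. If $G$ vanishes within Hamming distance $j$ of some point $z_0$, then it vanishes everywhere.*

*Proof.* Fix $z$. Let $z^T$ agree with $z$ on $T$ and with $z_0$ elsewhere, and put $G_T=\sum_{U\subseteq T}(-1)^{|T\setminus U|}G(z^U)$. Then $G(z)=\sum_TG_T$. If $|T|\le j$, then $G_T=0$ by hypothesis. If $|T|>j$, each summand of $G$ ignores some coordinate of $T$, so again $G_T=0$. $\square$

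## B. Proofs

### B.1. Proof of Lemma 2

The members of $\mathcal F$ and their complements are exactly the label sets on the two sides of the edges of $H$.

All branches at the median of $q$ are light. So if $u_s(q)\le\theta$, the median has the required property.

Conversely, suppose $v$ has the property. Every edge has a side contained in a branch at $v$. That side has mass at most $\theta<\frac12$, so the opposite side is not light. Thus every light set lies within a branch at $v$, and $u_s(q)\le\theta$.

Now let $s>\theta K$. At an internal node the branches partition $\mathcal Y$. Some collection of at most $s$ of them therefore has mass at least $\min\{1,s/K\}>\theta$. So the node must be a leaf $y$, where the condition reads $q_y\ge1-\theta$. $\square$

### B.2. Proof of Lemma 3

If the algorithm returns $f$, then $|f|\le1$ and $\mathbf E[rf]\ge\|\hat b\|-\lambda\ge\lambda$.

Consider an update from $A$ to $A'$. Put $\Sigma=\mathbf E[zz^\top]$, which has trace $1$. The accuracy of $\hat\Sigma$ gives

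$$C(I+\Sigma)C^\top\preceq A'\preceq(1+2\lambda)A+\mathbf E[(Cz)(Cz)^\top]. \tag{3}$$

In particular, $A'$ is positive definite and $\det A'\ge2\det A$.

Let $\omega=w^\top Aw=\|C^\top w\|^2$. The vector $Cz$ is a positive multiple of $\Phi(X)$. Since the algorithm did not return, $\|\mathbf E[rz]\|\le3\lambda$. Hence

$$\alpha\,\mathbf E|\langle w,Cz\rangle|\le\mathbf E[r\langle w,Cz\rangle]=\langle C^\top w,\mathbf E[rz]\rangle\le3\lambda\sqrt\omega .$$

We also have $\gamma_0\|Cz\|\le|\langle w,Cz\rangle|\le\sqrt\omega$. Therefore

$$\gamma_0^2\,\mathbf E\|Cz\|^2\le\mathbf E\langle w,Cz\rangle^2\le3\lambda\omega/\alpha. \tag{4}$$

Define $\Psi(A)=\operatorname{tr}A+w^\top Aw/\gamma_0^2$. By (3) and (4),

$$\Psi(A')\le(1+2\lambda)\Psi(A)+\frac{6\lambda\omega}{\alpha\gamma_0^2}\le\Big(1+\frac{8\lambda}\alpha\Big)\Psi(A)=\Big(1+\frac1{2p}\Big)\Psi(A).$$

Initially $\Psi=p+\gamma_0^{-2}\le2p/\gamma_0^2$. After $j$ updates, the inequality of arithmetic and geometric means gives

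$$2^j\le\det A\le(\Psi(A)/p)^p\le(2/\gamma_0^2)^pe^{j/2}.$$

Since $\ln2-\frac12>\frac16$, we conclude that $j\le6p\ln(2/\gamma_0^2)$. $\square$

### B.3. Proof of Lemma 4

Let $T$ be a symmetric difference of at most $s$ light sets. Then $\sigma_T=\pm\sigma_J$ for some $J\subseteq\mathcal F$ with $|J|\le s$. Decisiveness gives

$$q(T)\le\theta\quad\text{or}\quad q(T)\ge1-\theta. \tag{5}$$

A single light set has mass at most $\frac12<1-\theta$, so $u_1(q)\le\theta$. This settles the case $s=1$.

Now let $\theta<\frac13$. We show by induction on the number of sets that the first alternative in (5) always holds. If $q(T)\le\theta$ and $S$ is light, then $q(T\triangle S)\le2\theta<1-\theta$. So (5) forces $q(T\triangle S)\le\theta$.

Given light sets $S_1,\dots,S_s$, take the symmetric difference of a uniformly random subfamily. It contains each element of $\bigcup_iS_i$ with probability $\frac12$. Hence $q(\bigcup_iS_i)\le2\theta$.

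In a tree, two sides of edges are nested, are disjoint, or together cover $\mathcal Y$. Two light sets cannot cover $\mathcal Y$, because their total mass is at most $2\theta<1$. Thus $\bigcup_iS_i$ is the disjoint union of the distinct maximal sets among the $S_i$. It is therefore their symmetric difference, and has mass at most $\theta$. $\square$

### B.4. Proof of Theorem 5

We may assume $s\le|\mathcal F|$, since a larger $s$ adds no tests.

**The subroutine applies.** Let $w_J=\bigotimes_{S\in J}w_S$, a unit vector. By (1),

$$\sigma_J(f^*(X))\,\langle w_J,X^{\otimes|J|}\rangle\ge\gamma^s,\qquad\sigma_J(f^*(X))\,\mathbf E[\sigma_J(Y)\mid X]\ge1-2\eta. \tag{6}$$

On $B_J$ it follows that

$$\sigma_J(f^*(X))\,\mathbf E[r\mid X]\ge\tfrac12\big((1-2\eta)-(1-2\eta-2\epsilon)\big)=\epsilon .$$

So Lemma 3 applies conditionally on $B_J$, with $p\le d^s$, $\alpha=\epsilon$ and $\gamma_0=\gamma^s$. Whenever it is invoked, $\mathbf P(X\in B_J)\ge\beta$. The conditional expectations it needs are thus ratios of unconditional ones, and can be estimated with queries of tolerance polynomial in $\beta\epsilon/d^s$.

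**Each update makes progress.** The function $h$ always satisfies $\|h(x)\|\le1$. If it comes from Step 1, then

$$\mathbf E\langle h(X),e_Y-\hat q(X)\rangle=\frac2{\sqrt n}\,\mathbf P(X\in B_J)\,\mathbf E[rf\mid X\in B_J]\ge\frac{\beta\epsilon}{8d^s\sqrt n}\ge\kappa .$$

If it comes from Step 2, the same expectation is at least $\beta'\ge\kappa$.

Projection onto $\Delta_n$ does not increase the distance to $e_Y$. Each update therefore decreases $\mathbf E\|\hat q(X)-e_Y\|^2$ by at least $2\kappa^2-\kappa^2=\kappa^2$. This quantity lies in $[0,2]$, so there are at most $2/\kappa^2$ updates. We evaluate $\hat q(x)$ by replaying the updates in order. Together with Lemma 3, this gives the bound (2).

**The output has small risk.** At termination each $B_J$ has probability at most $3\beta$, and there are at most $|\mathcal F|^s$ sets $J$. So $\hat q(X)$ is $(s,\eta+\epsilon)$-decisive except with probability $\epsilon/2$. Also, $\sum_{y,a}|c_{y,a}|\le3\beta'n|\mathcal A|=\epsilon/2$. For any loss with Bayes rule $a(\cdot)$,

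$$\mathrm{er}_D[g]=\mathbf E[L(\hat q(X))]+\sum_{y,a}\ell(y,a)\,c_{y,a}\le W_s(\eta+\epsilon)+\epsilon .\qquad\square$$

### B.5. Proof of Lemma 6

Since $u_s(q)<\frac12$, each member of $\mathcal F$ has exactly one light side, which is either the set or its complement. Call these sides $S_1,\dots,S_m$.

**Step 1: The real variables.** Put

$$M=\lceil2/\epsilon\rceil mk,\qquad\Lambda=(6M)^{1/4},\qquad\Xi_0=\Xi\cap[-\Lambda,\Lambda].$$

We call $\Xi_0$ the core. The fourth moment of $\nu$ is $3$, so $\nu(\Xi\setminus\Xi_0)\le3/\Lambda^4=1/(2M)$. By the spacing bound,

$$1\le|\Xi_0|\le1+2\Lambda\sqrt{k+3/2}/\pi=O(k^{3/4}).$$

Apply Lemma 10 to $\nu^{\otimes M}$ with $j=k$, taking the values outside the core as rare. This gives a random vector $Z\in\Xi^M$ with at most $k$ coordinates outside the core. Its moments of total degree at most $k$ are those of a standard Gaussian vector.

**Step 2: The pointers.** For each value of $Z$, fix a set $E(Z)\subseteq[M]$ of exactly $k$ positions that includes every position outside the core. Conditionally on $Z$, apply Lemma 10 to the uniform distribution on $[M]^m$, with $j=s$ and rare set $E(Z)$. This is allowed because $mk/M\le\epsilon/2<1$. Call the result $I$.

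Given $Z$, any at most $s$ pointers are jointly uniform, and at most $s$ pointers lie in $E(Z)$. Define the set of forbidden labels

$$\Omega=\bigcup_{j:\ I_j\in E(Z)}S_j .$$

Then $q(\Omega)\le u_s(q)\le\eta-\epsilon$ always, and $\mathbf P(\Omega\ne\emptyset)\le mk/M\le\epsilon/2$.

**Step 3: The labels.** Draw $Y\sim q$ independently of $(Z,I)$. If $Y\notin\Omega$, set $Y^*=Y$. Otherwise draw $Y^*$ from $q$ conditioned on $\mathcal Y\setminus\Omega$.

Fix $(Z,I)$ and $y\notin\Omega$. The event $Y^*=y$ has probability $q_y/(1-q(\Omega))$, and the event $Y^*=Y=y$ has probability $q_y$. Hence

$$\mathbf P(Y\ne Y^*\mid Z,I,Y^*)=q(\Omega)\le\eta-\epsilon,\qquad\mathbf P(Y\ne Y^*)\le\epsilon/2. \tag{7}$$

Since $Y^*\notin\Omega$, we also have

$$Y^*\in S_j\ \Longrightarrow\ Z_{I_j}\in\Xi_0. \tag{8}$$

**Step 4: The shifts.** Let $\mathcal L_b$ be the set of values of a sum of $b$ signs divided by $\sqrt b$. For large $b$, choose points $\xi^{(y)}\in\mathcal L_b$, one for each $(\xi,y)\in\Xi\times\mathcal Y$. Choose them all distinct, and such that $\max_{\xi,y}|\xi^{(y)}-\xi|\to0$ as $b\to\infty$.

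Set $Z'_i=Z_i^{(Y^*)}$ for every $i$. Then $(Z',I)$ and $(Z,I,Y^*)$ determine each other. By (8) and distinctness, the nonnegative polynomial

$$P_j(z)=\prod_{\xi\in\Xi_0}\prod_{y\in S_j}(z-\xi^{(y)})^2$$

satisfies

$$Y^*\in S_j\iff P_j(Z'_{I_j})=0. \tag{9}$$

Its degree is at most $t=2n|\Xi_0|=O(k^{3/4})$.

**Step 5: Restoring the moments.** Let $\mathcal T$ be the span of the functions $P(z)\psi(i)$ on $\mathbb R^M\times[M]^m$, where $P$ is a polynomial of total degree at most $k$ and $\psi$ depends on at most $s$ coordinates.

We first show that no nonzero $G\in\mathcal T$ vanishes on the support of $(Z,I)$. Suppose $G$ vanishes there.

- Fix $z$ in the support of $Z$. The conditional support of $I$ contains the Hamming ball of radius $s$ about any point with no coordinate in $E(z)$. By Lemma 11, $G(z,i)=0$ for all $i$.
- Now fix any $i$. The support of $Z$ contains the Hamming ball of radius $k$ in $\Xi^M$ about any point of $\Xi_0^M$. By Lemma 11, $G(\cdot,i)$ vanishes on $\Xi^M$. It has degree at most $k$ and $|\Xi|=k+1$, so it is the zero polynomial.

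Let $\mathbf G$ be a vector of basis functions for $\mathcal T$. We have shown that $\Gamma=\mathbf E[\mathbf G(Z,I)\mathbf G(Z,I)^\top]$ is positive definite. Neither $\mathbf G$ nor $\Gamma$ depends on $b$.

Let $Z^\circ$ have independent coordinates, each a sum of $b$ uniform signs divided by $\sqrt b$. Let $I^\circ$ be uniform and independent of $Z^\circ$. For each $y$ with $q_y>0$, put

$$\Gamma_y=\mathbf E[\mathbf G(Z',I)\mathbf G(Z',I)^\top\mid Y=y],\qquad \mathbf v_y=\mathbf E[\mathbf G(Z^\circ,I^\circ)]-\mathbf E[\mathbf G(Z',I)\mid Y=y].$$

Let $b\to\infty$. Then $Z'\to Z$ uniformly, and $(Z,I)$ is independent of $Y$, so $\Gamma_y\to\Gamma$. The moments of $Z^\circ$ converge to Gaussian moments. By Steps 1 and 2, both terms of $\mathbf v_y$ therefore converge to the expectation of $\mathbf G$ under a standard Gaussian vector and independent uniform pointers. Thus $\mathbf v_y\to0$.

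It follows that the weights

$$\omega_y(z,i)=1+\langle\Gamma_y^{-1}\mathbf v_y,\mathbf G(z,i)\rangle$$

converge to $1$ uniformly on the support of $(Z',I)$. By construction,

$$\mathbf E[\omega_y(Z',I)\,G(Z',I)\mid Y=y]=\mathbf E[G(Z^\circ,I^\circ)]\qquad\text{for all }G\in\mathcal T. \tag{10}$$

Fix $b$ so large that all weights on the support lie in $(0,2]$, and the ratio of any two is at most $\eta/(\eta-\epsilon)$. Reweight the law of $(Z',I,Y)$ by $\omega_Y(Z',I)$.

Taking $G=1$ in (10) shows that the result is a probability law under which $Y\sim q$. By (7), its conditional noise rate is at most $\eta$ and its overall noise rate is at most $\epsilon$. The support is unchanged, so (9) still holds.

**Step 6: The bits.** Under the reweighted law, given $(Z',I,Y)$, draw $B$ as $M$ independent blocks of $b$ signs. Block $i$ is uniform among the strings with sum $\sqrt b\,Z'_i$. Then $B$ determines $Z'$, and $B$ is independent of $Y$ given $(Z',I)$. This proves (a).

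By symmetrization, the conditional mean of a product of at most $k$ bits is a polynomial of total degree at most $k$ in $Z'$. The same polynomial describes uniform bits given $Z^\circ$. By (10), conditionally on $Y$, such a product times any function of at most $s$ pointers has the same expectation as under the uniform distribution. This proves (b).

Finally, choose $c>0$ such that every nonzero value of every $P_j$ on the finite set $\mathcal L_b$ is at least $2c$. By (9), the function $1-P_j(Z'_{I_j})/c$ equals $1$ when $Y^*\in S_j$, and is at most $-1$ otherwise. It depends on $I$ only through $I_j$, and has degree at most $t$ in $B$. Negating it when the member of $\mathcal F$ is the complement of $S_j$ proves (c). $\square$

### B.6. Proof of Theorem 1(b)

Choose $q$ with $u_s(q)\le\eta-\epsilon$ and $L(q)>V_s(\eta-\epsilon)-\epsilon/2$. Apply Lemma 6 with $k=(s+1)T$. Since $t=O(T^{3/4})$, we can fix an integer $T$ so large that

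$$\frac{(s+1)T}{T+t}>s+1-\delta. \tag{11}$$

Implied constants below may depend on this fixed construction, but not on $d$.

**The distributions.** Regard $\zeta=(B,I)$ as an element of the group $\mathbb Z_2^{Mb}\times\mathbb Z_M^m$, with coordinates $\zeta_v$. Let $R$ be a large integer and let $N=R^T$. Put $N_v=R$ if $v$ is a bit, and $N_v=N$ if $v$ is a pointer.

A *secret* $\pi$ assigns to each coordinate $v$ a table $\pi_v$ that maps $[N_v]$ to the group of that coordinate. To sample from $D_\pi$, draw $(\zeta,Y)$ from Lemma 6, draw independent uniform addresses $a_v\in[N_v]$, and set

$$o_v=\zeta_v+\pi_v(a_v).$$

The instance encodes $(a,o)$ as follows. Let $x_{\mathrm{ptr}}$ concatenate the one-hot encodings of $(a_v,o_v)$ over all pointers. Let $x_{\mathrm{bit}}$ do the same over all bits, with an extra coordinate equal to $1$. Then $X$ is

$$x_{\mathrm{ptr}}\otimes x_{\mathrm{bit}}^{\otimes t}$$

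divided by its norm, which is a constant independent of $R$.

The dimension is $mMN(1+2MbR)^t=O(R^{T+t})$. Take the largest $R$ for which this is at most $d$, and pad with zeros. Then $R=\Theta(d^{1/(T+t)})$, and (11) gives

$$d^{s+1-\delta}/N^{s+1}\to0\qquad(d\to\infty). \tag{12}$$

**They belong to the model.** Fix $\pi$. The instance determines $\zeta$, and hence $Y^*$, which we take as $f^*(X)$. The addresses are independent of $(\zeta,Y)$, so both noise bounds follow from Lemma 6(a).

Each bit of $B$ is a linear function of $x_{\mathrm{bit}}$ with coefficients in $\{0,\pm1\}$. Each fixed function of one pointer is a linear function of $x_{\mathrm{ptr}}$ with bounded coefficients. By Lemma 6(c), each $G_S$ is therefore linear in $X$, with coefficients of size $O(1)$. Normalizing gives a margin of at least a constant times $d^{-1/2}$. So $D_\pi\in\mathcal P(\mathcal F,\eta,d,1/d)$ for large $d$.

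**A fixed query reveals little.** Let $D_0$ be the law in which $(a,o)$ is uniform and $Y\sim q$ is independent of it. Expand the conditional law of $\zeta$ in characters. The density of $D_\pi$ with respect to $D_0$ is

$$1+\sum_{\chi\ne1}c_{\chi,y}\,\chi(o)\,\overline{\chi(\pi(a))},\qquad c_{\chi,y}=\mathbf E\big[\overline{\chi(\zeta)}\mid Y=y\big].$$

By Lemma 6(b), $c_{\chi,y}=0$ unless $\chi$ is nontrivial on more than $k$ bits or on more than $s$ pointers.

For a query $\phi$, let $\phi_\chi(a)=\mathbf E_{D_0}[c_{\chi,Y}\,\chi(o)\,\phi(X,Y)\mid a]$. Then $|\phi_\chi|\le1$, and

$$\mathbf E_{D_\pi}\phi-\mathbf E_{D_0}\phi=\sum_{\chi\ne1}\mathbf E_a\big[\phi_\chi(a)\,\overline{\chi(\pi(a))}\big].$$

Now draw all table entries independently and uniformly. The expectation $\mathbf E_\pi[\overline{\chi(\pi(a))}\,\chi(\pi(a'))]$ equals $1$ if $a$ and $a'$ agree at every coordinate where $\chi$ is nontrivial, and equals $0$ otherwise. Each nonzero term of the sum thus has mean squared modulus at most

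$$\prod_{v:\ \chi_v\ne1}N_v^{-1}\le\max\{R^{-(k+1)},N^{-(s+1)}\}=N^{-(s+1)}.$$

The number of characters is constant. Hence, uniformly over all queries,

$$\mathbf E_\pi\big(\mathbf E_{D_\pi}\phi-\mathbf E_{D_0}\phi\big)^2=O(N^{-(s+1)}). \tag{13}$$

**Conclusion.** Suppose the algorithm has cost $Q/\tau^2<d^{s+1-\delta}$. Fix its random choices, and run it with the exact answers for $D_0$. The resulting queries and output $g$ do not depend on $\pi$.

Apply (13) and Markov's inequality to these queries and to $\ell(y,g(x))$. Except with probability

$$O\big((Q/\tau^2+1/\epsilon^2)\,N^{-(s+1)}\big)$$

over $\pi$, all the answers are valid for $D_\pi$ and $|\mathrm{er}_{D_\pi}[g]-\mathrm{er}_{D_0}[g]|\le\epsilon/2$. By (12), this exceptional probability tends to zero.

Use the oracle for $D_\pi$ that returns $\mathbf E_{D_0}\phi$ whenever this answer is valid. Outside the exceptional event, the algorithm outputs the same $g$. Under $D_0$ the label is independent of the instance, so

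$$\mathrm{er}_{D_\pi}[g]\ge L(q)-\epsilon/2>V_s(\eta-\epsilon)-\epsilon .$$

Averaging over the algorithm's random choices, we find for large $d$ a secret on which it succeeds with probability less than $\frac23$. $\square$

### B.7. Proofs of the Corollaries

Moving probability mass $\epsilon'$ changes $L$ by at most $\epsilon'$. Therefore

$$V_\infty(\eta+\epsilon')\le V_\infty(\eta)+\epsilon'. \tag{14}$$

*Corollary 7(a).* Let $\epsilon'=\min\{\epsilon/2,1/K\}$ and $s=\lfloor(\eta+\epsilon')K\rfloor+1\le\eta K+2$. Apply Theorem 1(a) with $\epsilon'$, followed by Lemma 2 and (14). The time bound uses $|\mathcal F|\le2n$ and $K\le n$. $\square$

*Corollary 7(b).* The assumptions give $K\ge3$. Choose one label from each branch at a node of degree $K$, and let $q$ be uniform on these labels. Every edge has a side containing at most one of them, so every light set has mass at most $1/K$.

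Let $s=\lceil\eta K\rceil-1\ge1$. Then $u_s(q)\le s/K<\eta$. Decreasing $\epsilon$ only strengthens the claim, so we may assume $s/K\le\eta-\epsilon$. For the zero-one loss, this gives $V_s(\eta-\epsilon)\ge L(q)=1-1/K$. Apply Theorem 1(b). $\square$

*Corollary 8.* Let $\epsilon'=\min\{\epsilon/2,1/K\}$, $\theta=\eta+\epsilon'$ and $s=\lfloor3\theta K\rfloor+1$. Let $q$ be $(s,\theta)$-decisive. Every node has mass at most $\theta$ or at least $1-\theta$, and the root has mass $1$.

Suppose a non-sink node has mass at least $1-\theta>\frac23$ while all its children are light. Some collection of at most $s$ children covers at least a fraction $\min\{1,s/K\}>3\theta$ of its mass. Then $u_s(q)>2\theta$, which contradicts Lemma 4.

We can therefore descend from the root to a sink of mass at least $1-\theta$. Hence $W_s(\theta)\le V_\infty(\theta)$. Apply Theorem 5 with $\epsilon'$, and then (14). $\square$

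*Corollary 9.* The proof of Theorem 5 uses (1) only through (6). For $s=1$, the present assumption gives (6) with $\mathrm{sign}\langle w_S,X\rangle$ in place of $\sigma_S(f^*(X))$. Lemma 4 then gives the risk bound.

Under this assumption, every conditional label distribution $q$ satisfies $u_1(q)\le\eta$. So the Bayes risk is at most $V_1(\eta)$. Conversely, take any $q$ with $u_1(q)\le\eta$. Let $X$ be a constant unit vector, let $Y\sim q$, and set $w_S=\pm X$ according to the sign of $q(S)-\frac12$. This distribution satisfies the assumption and has Bayes risk $L(q)$. $\square$
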